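# A SHORT PROOF OF THE LIFTING THEOREM FOR THE QUADRATIC BOOLEAN PROBLEM POLYTOPE

Claude

*Autonomous unpublished manuscript*

Take a facet of the quadratic boolean problem polytope in $n\geqslant 2$ variables, and insert a vector $c$ into its coefficient matrix as a new row and column. Isachenko's theorem says that the new matrix defines a facet exactly when $c=0$. We derive both implications from one multiplication of an affine function by a variable. A variant in the original paper, with $c$ on the diagonal, is false as printed; we give a counterexample and prove a corrected form.

## I. Introduction

For $x\in C_n=\{-1,1\}^n$, let $Y(x)$ be the symmetric matrix with entries $y_{pp}=x_p$ and $y_{pq}=x_px_q$, $p\neq q$. The *quadratic boolean problem polytope* (QBP-polytope) is the convex hull $\mathrm{CH}(M_n)$ of

$$M_n=\{Y(x)\mid x\in C_n\}.$$

Optimizing a quadratic function on $C_n$ amounts to optimizing a linear function on this polytope, which is affinely equivalent to the cut polytope of $K_{n+1}$. For a real $n\times n$ matrix $A$ and a real number $b$, put

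$$F(A,b)=\Big\{Y\in \mathrm{CH}(M_n)\ \Big|\ \sum_{p,q}a_{pq}y_{pq}=b\Big\}.$$

Isachenko [7, Theorem 3.1] showed that, for $n\geqslant2$, a facet $F(A,b)$ remains a facet after a variable is added if and only if the new coefficients vanish. His proof extracts a nonzero minor from a determinant of order $n(n+1)/2$. It relies on earlier results, among them that the polytope has diameter one and that every facet has a nonzero off-diagonal coefficient.

The "if" part is known as the *zero-lifting theorem*; see Padberg [9], De Simone [3] and Deza and Laurent [4]. The textbook proof [5, Theorem 26.5.1], as described in [1], passes through a lifting lemma that requires two linearly independent families of tight vectors. Pironio [10] proves an analogue for Bell polytopes by counting affinely independent vertices. Falconi [6, Theorem 6] recently gave a short proof for a different polytope, which has the cut polytope as a face. It uses one dimension count to show that the old tight vectors span the space, and another for the lifted face.

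That spanning property is also at the centre of our proof, and our tools are not new. Boros and Hammer [2] treat valid inequalities as nonnegative quadratic functions on the cube. The principle that a dependence among tight vectors gives a further equation for the facet appears in [10, Lemma 3]. Multiplying a linear equation by a variable is a classical way to see that the minimal vectors of a perfect quadratic form span the space (see [8] for that theory).

The simplification is that we work with equations throughout. The theorem then reduces to the fact that two polynomials, $\ell$ and $x_j\ell$, are not proportional. No independent family of vertices is selected, no determinant or lifting lemma is needed, and no earlier result on the polytope is assumed.

Section II restates the definition of a facet in terms of polynomials. Section III proves the theorem and corrects the diagonal variant. It also extends the argument to faces of codimension less than $n$.

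## II. Polynomials associated with the QBP-polytope

Let $Q_n$ be the space of real functions on $C_n$ spanned by the monomials $1$, $x_p$ and $x_px_q$, $p<q$. These monomials are pairwise orthogonal under summation over $C_n$, so they form a basis. Products are always reduced by $x_p^2=1$. For $Z\subseteq C_n$ put

$$I(Z)=\{g\in Q_n\mid g=0\text{ on }Z\}.$$

The *slack* of $(A,b)$ is the function

$$f(x)=b-\sum_p a_{pp}x_p-\sum_{p\neq q}a_{pq}x_px_q .$$

We say that $f$ *has one sign* if $f\geqslant0$ on $C_n$ or $f\leqslant0$ on $C_n$.

PROPOSITION 2.1. *Let $f$ be the slack of $(A,b)$ and $Z$ its zero set. If $f$ has one sign, then $F(A,b)$ is a face of codimension $\dim I(Z)$. Moreover, $F(A,b)$ is a facet if and only if $f$ has one sign and $\dim I(Z)=1$.*

*Proof.* The substitution $Y=Y(x)$ identifies the affine functions on the space of symmetric matrices with $Q_n$. Hence no nonzero affine function vanishes on $M_n$, and the polytope is full-dimensional in that space. If $f$ has one sign, then $F(A,b)$ is the face $\operatorname{conv}Y(Z)$, and $I(Z)$ is the space of its affine equations. Finally, a facet lies in only one hyperplane, which is supporting. So $f$ has one sign whenever $F(A,b)$ is a facet. ∎

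## III. Lifting of facets of the QBP-polytope

Write the points of $C_{n+1}$ as $(x,t)$, where $x\in C_n$ and $t=\pm1$. We regard $Q_n$ as the set of members of $Q_{n+1}$ that do not depend on $t$.

PROPOSITION 3.1. *Let $n\geqslant2$, and let $Z\subseteq C_n$ be nonempty with $\dim I(Z)=1$. Then*

$$I(Z\times\{-1,1\})=I(Z). \tag{1}$$

*Proof.* The inclusion $\supseteq$ is clear. Let $g\in Q_{n+1}$ vanish on $Z\times\{-1,1\}$, and write $g=h(x)+t\,\ell(x)$ with $h\in Q_n$ and $\ell$ affine. Taking $t=\pm1$ gives $h,\ell\in I(Z)$.

Suppose $\ell\neq0$. Since $\ell$ has a zero, it contains some variable $x_k$. Choose $j\neq k$. Then $x_j\ell$ also belongs to $I(Z)$, and it is not a multiple of $\ell$ because it contains $x_jx_k$. This contradicts $\dim I(Z)=1$. Hence $g=h\in I(Z)$. ∎

For $c\in\mathbf R^{n+1}$ and $1\leqslant i\leqslant n+1$, let $A_i(c)$ be the matrix of order $n+1$ whose $i$th row and $i$th column equal $c$, and which becomes $A$ when they are deleted.

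THEOREM 3.1 (Isachenko). *Let $n\geqslant2$ and $1\leqslant i\leqslant n+1$, and suppose that $F(A,b)$ is a facet of $\mathrm{CH}(M_n)$. The set $F(A_i(c),b)$ is a facet of $\mathrm{CH}(M_{n+1})$ exactly when $c=0$.*

*Proof.* Let $f$ be the slack of $(A,b)$ and $Z\neq\emptyset$ its zero set. By Proposition 2.1, $f$ has one sign and $\dim I(Z)=1$, so (1) holds. Name the $n+1$ variables $x_1,\dots,x_{i-1},t,x_i,\dots,x_n$. The slack of $(A_i(c),b)$ is then

$$g(x,t)=f(x)-t\Big(c_i+2\sum_{p<i}c_px_p+2\sum_{p\geqslant i}c_{p+1}x_p\Big). \tag{2}$$

If $c=0$, then $g=f$ has one sign and its zero set is $Z\times\{-1,1\}$. By (1) and Proposition 2.1, it defines a facet.

Conversely, suppose that $g$ defines a facet, and therefore has one sign. For $x\in Z$ we have $g(x,1)=-g(x,-1)$, so both values are zero. By (1), $g$ does not depend on $t$. Thus $c=0$. ∎

The definition of lifting in [7] also admits a matrix $A_0(c)$. It has diagonal $c$, the entry $a_{pq}$ in position $(p,q+1)$ for $p\leqslant q$, and the entry $a_{pq}$ in position $(p+1,q)$ for $p\geqslant q$. *For this matrix the assertion of the theorem is false.*

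To see this, note that $Q_2$ contains every function on the four points of $C_2$. The nonnegative function $(1+x_1)(1+x_2)$ has three zeros, so it defines a facet of $\mathrm{CH}(M_2)$. By Theorem 3.1, $(1+x_1)(1+x_3)$ defines a facet $F(A,1)$ of $\mathrm{CH}(M_3)$. Here $a_{11}=a_{33}=-1$, $a_{13}=a_{31}=-\tfrac12$, and the other entries are zero. The slack of $(A_0(0),1)$ is

$$1+2z_1z_2+2z_3z_4+z_1z_4,\qquad z\in C_4.$$

It equals $6$ at $(1,1,1,1)$ and $-4$ at $(1,-1,1,-1)$, so it defines no facet. Replacing the coefficients $2$ by $1$ does not help, since the values become $4$ and $-2$.

A correct lifting with $c$ on the diagonal is given by

$$A_*(c)=\begin{bmatrix}
c_1&\tfrac12a_{11}&\tfrac12a_{22}&\cdots&\tfrac12a_{nn}\\
\tfrac12a_{11}&c_2&a_{12}&\cdots&a_{1n}\\
\tfrac12a_{22}&a_{21}&c_3&\cdots&a_{2n}\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
\tfrac12a_{nn}&a_{n1}&a_{n2}&\cdots&c_{n+1}
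\end{bmatrix}.$$

THEOREM 3.2. *Theorem 3.1 holds with $A_*(c)$ in place of $A_i(c)$.*

*Proof.* Parametrize $C_{n+1}$ by $z=(t,tx_1,\dots,tx_n)$. The monomials $z_1$, $z_{p+1}$, $z_1z_{p+1}$, $z_{p+1}z_{q+1}$ become $t$, $tx_p$, $x_p$, $x_px_q$, so this bijection preserves $Q_{n+1}$. The slack of $(A_*(c),b)$ becomes

$$g(x,t)=f(x)-t\Big(c_1+\sum_p c_{p+1}x_p\Big).$$

The proof of Theorem 3.1 applies with this formula in place of (2). ∎

Using every $j\neq k$ in the proof of Proposition 3.1 gives a stronger statement.

THEOREM 3.3. *Suppose that the slack of $(A,b)$ has one sign and that the face $F(A,b)$ of $\mathrm{CH}(M_n)$ has codimension $r$, where $1\leqslant r<n$. Let $i\in\{1,\dots,n+1,*\}$. Then $F(A_i(0),b)$ is a face of $\mathrm{CH}(M_{n+1})$ of codimension $r$, and the slack of $(A_i(c),b)$ has one sign only for $c=0$.*

*Proof.* The zero set $Z$ of the slack of $(A,b)$ is nonempty, and $\dim I(Z)=r$. Suppose an affine function $\ell\in I(Z)$ has a term $\alpha x_k$ with $\alpha\neq0$. The only terms containing $x_k$ in $\ell$ and in $x_j\ell$, $j\neq k$, are $\alpha x_k$ and $\alpha x_jx_k$, respectively. These $n$ members of $I(Z)$ are therefore linearly independent, which contradicts $r<n$. Hence (1) follows as in Proposition 3.1, and both assertions follow from (1) as in Theorems 3.1 and 3.2. ∎

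The bound $r<n$ is sharp. For the slack $1-x_1$, the space $I(Z)$ consists of the products of $1-x_1$ with affine functions of the other variables. The codimension is thus $n$ before zero-lifting and $n+1$ afterwards. Moreover, $(1-x_1)(1-t)$ is a nonnegative lifted slack with $c\neq0$.
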